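# Long documents hide topic posterior information from linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive estimation embeds a document by scoring it against landmark documents. Under a topic model, linear functions of this embedding are known to express posterior moments of the topics. We determine what this costs when documents are long. Consider latent Dirichlet allocation with $K$ disjoint topics and $2m$ words per document, and let $N=(m/K)^{(K-1)/2}$. Up to factors $e^{O(K)}$, a linear model needs $N$ landmarks to predict a single topic proportion, even with an exact contrastive predictor and optimally chosen landmarks and weights. A nonlinear decoder needs at most $K$. For the Dirichlet$(1/2)$ prior, we also show that the contrastive error tolerated by linear models is of order $N^{-2}$, while nonlinear decoders tolerate $N^{-1}$. Finally, for general topic models, we lower the exponent of the odds bound in the known error guarantee from four to three, and show that three is optimal.

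## 1 Introduction

A learned representation is commonly judged by how well linear models perform on top of it. This test asks for more than the presence of information. The information must also be laid out so that a linear function can read it.

Tosh, Krishnamurthy and Hsu (2020), henceforth TKH, showed that a simple contrastive procedure passes this test under topic modeling assumptions. The procedure trains a predictor to tell whether two half-documents belong together. It then represents a document by its predicted odds against a list of landmarks. TKH proved two guarantees. First, when every topic has an anchor word, $\binom{K+d}{d}$ landmarks express the posterior mean of every degree-$d$ polynomial of the topics. Second, a predictor with small contrastive error yields a representation with small linear prediction risk.

Both guarantees leave a question open. The first uses landmarks of at most $d$ words. In a corpus of long documents, the predictor never encounters such inputs. TKH note in a footnote that landmarks should really be possible halves of documents, and then set the matter aside. The second guarantee contains the fourth power of the largest odds, a dependence that they suspected was loose.

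In this work, we answer both questions with matching upper and lower bounds. The restriction in the footnote raises the number of landmarks for a linear target from $K+1$ to exponential in $K$. The fourth power can be replaced by the third, and by nothing smaller. Moreover, with long documents there are wide regimes in which the embedding contains the topic posterior mean but every linear model does essentially no better than a constant.

### 1.1 Related work

The closest results are upper bounds. Tosh et al. (2021) showed that $M$ random landmarks give approximation error $O(1/M)$, with a constant controlled by the second moment of the odds. They evaluated this constant for the disjoint-topic model studied here when each half is a single word. Luo et al. (2023) removed the anchor word assumption, again with short landmarks. Arora et al. (2019) and Lin and Mei (2025) proved error transformations for other contrastive objectives, the latter for nonlinear decoders. We know of no earlier lower bound on the number of landmarks or on the error transformation for landmark embeddings.

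Several works show that easy contrastive tasks are problematic. Estimating mutual information or density ratios can require exponentially many samples (McAllester and Stratos, 2020; Rhodes et al., 2020; Lee et al., 2023). A representation with nearly optimal contrastive loss can also suppress features or be useless downstream (Robinson et al., 2021; Saunshi et al., 2022), and our Theorem 5(b) is a quantitative instance of this. Our main lower bounds concern predictors that are exact, or so accurate that the target provably remains decodable.

Our landmark bound adapts an idea from numerical integration. Vybíral (2020) and Hinrichs et al. (2021) used a rank argument to bound the error of quadrature with arbitrary nodes and signed weights, for kernels built from squares of positive definite kernels. Our kernel does not come in that form. We apply a rank argument to an auxiliary band-limited kernel in the square roots of the topic counts. We then transfer the result using the known spectrum of the Dirichlet-multinomial Gibbs sampler (Khare and Zhou, 2009).

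### 1.2 Overview of results

The table summarizes our results for linear functions of the topics. Entries are accurate up to factors $e^{O(K)}$, and the entry $N^{-1}$ up to a further factor $\log^{(K-1)/2}(m/K)$.

| | Nonlinear decoder | Linear model |
|---|---|---|
| Landmarks needed (any symmetric Dirichlet prior) | at most $K$ | $N$ |
| Contrastive error tolerated (Dirichlet$(1/2)$ prior) | $N^{-1}$ | $N^{-2}$ |

In Section 3, we prove the first row. The same proof shows that ridge regression needs exponentially many labels, even with unlimited landmarks.

In Section 4, we find the optimal exponent in the error bound of TKH and prove the second row. We also show that the gap in that row survives any continuous transformation of the individual scores.

## 2 Setup

**The embedding.** A document is generated by drawing topic proportions $w$ and then drawing $2m$ words independently from the corresponding mixture of $K\ge2$ topics. Each half has $m$ words and marginal law $\mu$. Unless stated otherwise, $x$ and $l$ are independent draws from $\mu$, and norms and inner products of functions are those of $L^2(\mu)$. Define

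$$g(x,l)=\frac{\mathbb P(x^{(1)}=x,\;x^{(2)}=l)}{\mu(x)\mu(l)},\qquad Tu(x)=\mathbb E_l\,g(x,l)u(l).$$

The operator $T$ is the conditional expectation from one half to the other. It is self-adjoint, and $T1=1$.

The contrastive task is to distinguish true pairs from independent pairs, each presented with probability $1/2$. Its Bayes predictor is $f^\star=g/(1+g)$. The *contrastive error* of a predictor $\hat f$ is its excess squared loss,

$$\varepsilon(\hat f)=\mathbb E_x\,\varepsilon_x,\qquad \varepsilon_x=\tfrac12\,\mathbb E_l\,(1+g)(\hat f-f^\star)^2 .$$

Landmarks $l_1,\dots,l_M$ are elements of the support of $\mu$. With $\hat g=\hat f/(1-\hat f)$, the learned and oracle embeddings are $\hat\phi(x)=(\hat g(x,l_i))_{i\le M}$ and $\phi^\star(x)=(g(x,l_i))_{i\le M}$.

A *target* is a posterior mean $h(x)=\mathbb E[\Pi(w)\mid x^{(1)}=x]$. The risk of an embedding $\phi$ is

$$R(\phi)=\min_{v,b}\ \mathbb E_x\big(h(x)-v^\top\phi(x)-b\big)^2 .$$

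A constant predictor achieves $\operatorname{Var}h$. Allowing the intercept $b$ strengthens our lower bounds, and our upper bounds do not use it.

**The model.** We write $\mathrm{LDA}(\alpha)$ for a model in which the topics have disjoint supports, $w$ is symmetric Dirichlet$(\alpha)$, and $m\ge K$. Every word is an anchor word and the prior has full support, so both hypotheses of the representation theorem of TKH hold. Set

$$N=(m/K)^{(K-1)/2},\qquad \Omega=\sqrt{Km},\qquad \kappa=\begin{cases}1&\alpha\ge1/2,\\ \alpha&\alpha<1/2.\end{cases}$$

Note that $\log N\le\Omega\le m$. Throughout, $C>1$ denotes a constant that depends only on $\alpha$ and may change between occurrences.

Let $n=n(x)$ count the words of $x$ from each topic, and let $r(x)=(\sqrt{n_1},\dots,\sqrt{n_K})$. Writing $n'=n(l)$ and $(a)_j$ for the rising factorial, we have

$$g(x,l)=\frac{\mathbb E\,w^{n+n'}}{\mathbb E\,w^{n}\;\mathbb E\,w^{n'}},\qquad \mathbb E\,w^{n}=\frac{\prod_k(\alpha)_{n_k}}{(K\alpha)_{|n|}}. \tag{1}$$

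If $\Pi$ is a polynomial of degree $d$, then $h$ is a polynomial in $n$ of degree at most $d$. Our main example is

$$h_1(x)=\mathbb E[w_1\mid x]=\frac{n_1+\alpha}{m+K\alpha},\qquad \operatorname{Var}h_1=\frac{m}{m+K\alpha}\cdot\frac{K-1}{K^2(K\alpha+1)}\ge C^{-K}.$$

We use two lemmas, both proved in the appendix. The first is known (Khare and Zhou, 2009).

**Lemma 1.** *In $\mathrm{LDA}(\alpha)$, let $H_j$ consist of the polynomials in $n$ of degree at most $j$ that are orthogonal to all polynomials of degree less than $j$. The space of functions of $n$ is $H_0\oplus\dots\oplus H_m$, and $T$ acts on $H_j$ as multiplication by*

$$\lambda_j=\prod_{i=0}^{j-1}\frac{m-i}{m+K\alpha+i}.$$

**Lemma 2.** *Statements (a)–(c) hold in $\mathrm{LDA}(1/2)$.*

*(a) If $\chi:\mathbb R\to[0,1]$ satisfies $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}\chi\le\Lambda$, then $\mathbb E_x\prod_k\chi(r_k(x)-v_k)\le C^K\Lambda^{K-1}/N$ for all $v\in\mathbb R^K$.*

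*(b) For all $x,l$, we have $g(x,l)\le C^KN\exp(-\|r(x)-r(l)\|_2^2/2)$.*

*(c) For all $l$ and $s\in(0,1]$, we have $\mathbb E_x\,g(x,l)^s\le C^Ks^{-(K-1)/2}N^{s-1}$.*

*(d) If $S$ is a function of $n$ with values in $[0,1]$, then its means under $\mathrm{LDA}(\alpha)$ and $\mathrm{LDA}(1/2)$ satisfy $\mathbb E_\alpha S\le C^K(\mathbb E_{1/2}S)^\kappa$.*

## 3 Recovering topic structure

In this section, we work in $\mathrm{LDA}(\alpha)$ and assume that the contrastive task has been solved exactly.

### 3.1 The nonlinear case

A few landmarks already carry all of the posterior information.

**Proposition 1.** *There are $K$ landmarks for which $\phi^\star(x)$ determines the posterior distribution of $w$.*

*Proof.* Fix a count vector $z$ with total $m-1$, and let $l_k$ have counts $z+e_k$. By (1),

$$(z_k+\alpha)\,g(x,l_k)=c(x)\,(n_k+z_k+\alpha),$$

where $c(x)>0$ does not depend on $k$. The sum over $k$ is $c(x)(2m-1+K\alpha)$. This determines $c(x)$, hence $n$, and hence the posterior. ∎

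### 3.2 The linear case

A linear model cannot divide by $c(x)$. One might hope to imitate the division using nearby landmarks with huge weights of alternating sign, or landmarks tailored to the target. Our first theorem rules out all such schemes.

**Theorem 1.** *In $\mathrm{LDA}(\alpha)$, let $\Pi$ be a polynomial of degree at most $\sqrt{Km}$ with $|\Pi|\le1$ on the simplex. For every choice of $M$ landmarks,*

$$R(\phi^\star)\ \ge\ \operatorname{Var}h-C^K(M/N)^\kappa .$$

The proof constructs a function of small norm that the landmarks cannot distinguish from $h$. The key ingredient is a cutoff that equals one at every landmark, has small mean, and is nearly a polynomial of degree $O(\Omega)$. This degree does not grow with $M$.

**Lemma 3.** *For any $l_1,\dots,l_M$, there is a function $S$ of the counts, with values in $[0,1]$, such that*

1. *$S(l_i)=1$ for all $i$;*
2. *$\mathbb E S\le C^K(M/N)^\kappa$;*
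3. *for each $j\ge1$, some polynomial in $n$ of degree less than $j$ is uniformly within $(e\Omega/j)^{2j}$ of $S$.*

*Proof.* Let $\xi\in[-1,1]^K$ have independent coordinates with density $1-|t|$. In the complex Hilbert space of square-integrable functions of $\xi$, consider the unit vectors $E_v(\xi)=e^{\mathrm i\xi^\top v}$ for $v\in\mathbb R^K$. They satisfy

$$\langle E_v,E_{v'}\rangle=\prod_k\chi(v_k-v'_k),\qquad \chi(t)=\Big(\frac{\sin(t/2)}{t/2}\Big)^2 .$$

Let $P$ be the orthogonal projection onto the span of the vectors $E_{\sigma r(l_i)}$, where $i\le M$ and $\sigma$ ranges over diagonal sign matrices. Its rank is at most $2^KM$. Define $\tilde S(v)=\|PE_v\|^2$ and $S(x)=\tilde S(r(x))$. Then $0\le S\le1$, and property 1 holds.

For property 2, first take $\alpha=1/2$. With $\Sigma=\mathbb E_x\,E_{r(x)}E_{r(x)}^*$, we have

$$\mathbb E S=\operatorname{tr}(P\Sigma)\le2^KM\,\|\Sigma\|_{\rm op}.$$

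The nonzero eigenvalues of $\Sigma$ are those of the operator on $L^2(\mu)$ with the nonnegative kernel $\prod_k\chi(r_k(x)-r_k(x'))$. They are at most its largest row integral, which is at most $C^K/N$ by Lemma 2(a). Lemma 2(d) then gives property 2 for every $\alpha$.

For property 3, note that the unitary map $F(\xi)\mapsto F(\sigma\xi)$ sends $E_v$ to $E_{\sigma v}$. It preserves the range of $P$, so it commutes with $P$. Thus $\tilde S$ is even in each coordinate. Its Taylor polynomial of order $2j-1$ at the origin is therefore a polynomial of degree less than $j$ in $v_1^2,\dots,v_K^2$. At $v=r(x)$, these are the counts.

To bound the remainder, observe that $|\xi^\top r(x)|\le\|r(x)\|_1\le\Omega$. Hence the $i$-th derivative of $t\mapsto E_{tr(x)}$ has norm at most $\Omega^i$. By Leibniz's rule, the $2j$-th derivative of $t\mapsto\tilde S(tr(x))$ is at most $(2\Omega)^{2j}$ in absolute value. The remainder at $t=1$ is at most $(2\Omega)^{2j}/(2j)!\le(e\Omega/j)^{2j}$. ∎

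*Proof of Theorem 1.* For later use, we treat two kernels together. For $\nu\in\{1,2\}$, let $g_\nu$ be the kernel of $T^\nu$, so that $g_1=g$. Let $F$ be any linear combination of the functions $g_\nu(\cdot,l_i)$. We claim that

$$\langle F,h\rangle^2\le\gamma\,\|F\|^2,\qquad\gamma=C^K(M/N)^\kappa, \tag{2}$$

for every polynomial $h$ in $n$ of degree $d\le\Omega$ with $|h|\le1$.

Let $G=S\cdot T^\nu h$ and $q=T^{-\nu}G$. The inverse exists on functions of $n$ by Lemma 1. For each landmark,

$$\langle q,g_\nu(\cdot,l_i)\rangle=G(l_i)=T^\nu h(l_i)=\langle h,g_\nu(\cdot,l_i)\rangle .$$

Hence $\langle F,h\rangle=\langle F,q\rangle$. It suffices to bound $\|q\|^2=\sum_{j\le m}\lambda_j^{-2\nu}\|G_j\|^2$, where $G_j$ is the component of $G$ in $H_j$.

Put $a=e(2+\alpha)$. For all $j\le m$,

$$\lambda_j^{-1}\le a^j\qquad\text{and}\qquad\lambda_j^{-1}\le\exp\big(C(Kj+j^2)/m\big). \tag{3}$$

The first bound holds because $m(m-1)\cdots(m-j+1)\ge(m!)^{j/m}\ge(m/e)^j$. It implies the second when $j>m/2$. When $j\le m/2$, the $i$-th factor of $\lambda_j^{-1}$ is at most $1+2(K\alpha+2i)/m$, which again gives the second bound.

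We split the sum at $D=4ea^2\Omega$. For $j\le D$, (3) gives $\lambda_j^{-2\nu}\le C^K$. Since $|T^\nu h|\le1$, these terms contribute at most $C^K\|G\|^2\le C^K\,\mathbb E S$.

For $j>D$, we have $j-d\ge j/2$. By Lemma 3, some polynomial $Q$ of degree less than $j-d$ satisfies

$$|S-Q|\le\Big(\frac{e\Omega}{j-d}\Big)^{2(j-d)}\le(2a^2)^{-j}.$$

The product $Q\cdot T^\nu h$ has degree less than $j$, so it is orthogonal to $H_j$. It follows that $\|G_j\|\le(2a^2)^{-j}$. By (3), these terms contribute at most $\sum_{j>D}4^{-j}\le e^{-\Omega}\le1/N$. This proves (2).

It remains to handle the intercept. If $\gamma\le1/2$, then (2) applied to the constant $1$ gives $\operatorname{Var}F\ge\|F\|^2/2$. Applied to $(h-\mathbb Eh)/2$, it gives $\operatorname{Cov}(F,h)^2\le8\gamma\operatorname{Var}F$. Therefore

$$\mathbb E(h-F-b)^2\ge\operatorname{Var}h-8\gamma\qquad\text{for all }b. \tag{4}$$

If $\gamma>1/2$, then (4) is trivial. Taking $\nu=1$ proves the theorem. ∎

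### 3.3 Landmarks and labels

Theorem 1 is matched by random landmarks, so optimizing the landmarks can save at most a factor $C^K$.

**Corollary 1.** *For the target $h_1$, the least number of landmarks achieving $R(\phi^\star)\le\frac12\operatorname{Var}h_1$ lies between $C^{-K}N$ and $C^KN$. In particular, it is at least $2^K$ once $m/K$ exceeds a constant.*

*Proof.* The lower bound follows from Theorem 1 and $\operatorname{Var}h_1\ge C^{-K}$.

For the upper bound, we use the sampling argument of Tosh et al. (2021). We have $h_1=Tu$ for $u=n_1/m\in[0,1]$. With independent landmarks from $\mu$, the predictor $\frac1M\sum_ig(x,l_i)u(l_i)$ is unbiased, so $\mathbb E R(\phi^\star)\le\mathbb E g^2/M$. Now $\dim H_j\le\binom{j+K-2}{j}$, and

$$\lambda_j^2\le e^{-j(j-1)/m}\le e^{1-j^2/m}\le e^{1+K-2j\sqrt{K/m}}.$$

Summing the negative binomial series gives

$$\mathbb E g^2=\sum_j\lambda_j^2\dim H_j\le e^{1+K}\big(1-e^{-2\sqrt{K/m}}\big)^{-(K-1)}\le C^KN. \qquad∎$$

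Landmarks require only unlabeled data. For ridge regression, however, the same obstruction applies to labels. Consider the embedding $\phi^\infty(x)=(\sqrt{\mu(l)}\,g(x,l))_l$, which uses every possible landmark. Its inner products are the limits of those of $\phi^\star/\sqrt M$ under random landmarks.

**Corollary 2.** *Let $h$ be as in Theorem 1. Ridge regression on $\phi^\infty$ with $n_L$ labeled documents has mean squared error at least $\operatorname{Var}h-C^K(n_L/N)^\kappa$, for every training set and regularization parameter.*

*Proof.* The fitted weight vector lies in the span of the training embeddings, and $\phi^\infty(x)^\top\phi^\infty(x')=g_2(x,x')$. Apply (4) with $\nu=2$ and the training documents in place of the landmarks. ∎

By comparison, $h_1$ is exactly an affine function of the raw bag of words.

## 4 Error analysis

We now allow as many landmarks as needed and ask how accurate $\hat f$ must be.

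### 4.1 General topic models

TKH factor the oracle embedding as $\phi^\star(x)=L^\top\eta(x)$. Here $\eta(x)$ is a vector of posterior moments, or of posterior topic probabilities when each document has a single topic. They make two assumptions relevant here:

- $L$ has full row rank, with smallest singular value at least $\sigma\sqrt M$.
- $f^\star$ and $\hat f$ are at most $f_{\max}<1$.

With $B=1/(1-f_{\max})$ and $h=\eta^\top\theta^\star$, they show that with probability $1-\delta$,

$$R(\hat\phi)\le\frac{B^4\|\theta^\star\|_2^2}{\sigma^2}\Big(2\varepsilon(\hat f)+\sqrt{2\log(3/\delta)/M}\Big).$$

The next theorem improves the dependence on both $B$ and $M$. Its proof is in the appendix.

**Theorem 2.** *In any topic model, suppose that $f^\star,\hat f\le f_{\max}$ and that the landmarks are drawn i.i.d. from $\mu$, independently of $\hat f$.*

*(a) Let $h=\eta^\top\theta^\star$. Outside an event of probability $\delta$, the singular value condition on $L$ implies*

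$$R(\hat\phi)\le\frac{2B^3\|\theta^\star\|_2^2}{\sigma^2}\Big(2\varepsilon(\hat f)+\frac{\log(1/\delta)}{M}\Big).$$

*(b) If $h=Tu$ with $|u|\le1$, and $M\ge B$, then $\mathbb E R(\hat\phi)\le8B^2\varepsilon(\hat f)+2B/M$.*

The exponent in (a) cannot be lowered.

**Proposition 2.** *For every integer $B\ge3$, there are models, targets and predictors with arbitrarily small $\varepsilon(\hat f)>0$ for which both assumptions hold with probability tending to one as $M\to\infty$, and for every choice of landmarks,*

$$R(\hat\phi)\ge\frac{B^3\|\theta^\star\|_2^2}{23\,\sigma^2}\,\varepsilon(\hat f).$$

*Proof.* Take $K=B-1$ equally likely topics, one topic per document, and $m=1$. Each topic has two private words: a common one of probability $1-p$ and a rare one of probability $p\le1/2$. Then $g=K$ on pairs from the same topic and $g=0$ otherwise. A landmark from topic $k$ contributes the column $Ke_k$ to $L$. So $LL^\top/M\to KI$, and we may take $\sigma^2=K/2$.

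Let $\theta^\star=e_1-e_2$. Set $\hat g(x,\cdot)=g(x,\cdot)/2$ if $x$ is the rare word of topic 1 or 2, and $\hat g=g$ otherwise. The altered pairs have $\mu\otimes\mu$-mass $2p/K^2$, and on them $|\hat f-f^\star|\le1/B$. Thus $\varepsilon(\hat f)\le p/(K^2B)$, which gives $B^3\|\theta^\star\|_2^2\,\varepsilon(\hat f)/\sigma^2\le9p/K$.

In topics 1 and 2, any linear function of $\hat\phi$ is half as large on the rare word as on the common word. For any $t$,

$$\min_a\ (1-p)(t-a)^2+p(t-a/2)^2=\frac{p(1-p)}{4-3p}\,t^2\ge\frac{pt^2}{5}.$$

With intercept $b$, the risk is therefore at least $\frac p{5K}\big((1-b)^2+(1+b)^2\big)\ge\frac{2p}{5K}$. Finally, $2/45>1/23$. ∎

TKH also require strictly positive predictions. This can be arranged by mixing a small multiple of $\mu$ into every topic. The two words of a topic keep identical rows of $g$, and the quantities above change continuously.

### 4.2 Linear models with long documents

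For the rest of this section, we use $\mathrm{LDA}(1/2)$ with $m\ge300K$ and each topic uniform on two words. Targets satisfy $|h|\le1$.

By Lemma 2(b), we may take $B\le C^KN$, and clipping $\hat f$ at $f_{\max}$ can only reduce its error. A linear target $\Pi(w)=\theta^\top w$ with $\|\theta\|_\infty\le1$ has $h=Tu$ for $u=\theta^\top n/m$. So for $M\ge B$, Theorem 2(b) gives

$$\mathbb E R(\hat\phi)\le C^K\big(N^2\varepsilon(\hat f)+N/M\big). \tag{5}$$

We show that the factor $N^2$ is necessary. It is needed even for predictors whose only flaw is underconfidence on pairs that they already classify correctly.

**Theorem 3.** *For every target $h$ and $\varepsilon\in(0,1]$, there is a predictor with $\min(g,\varepsilon^{-1/2})\le\hat g\le g$ such that, for every number and choice of landmarks,*

$$R(\hat\phi)\ge\operatorname{Var}h-C^K(N^2\varepsilon)^{-1/4}.$$

*This predictor satisfies $|\hat f-f^\star|\le\sqrt\varepsilon$ everywhere, and hence $\varepsilon(\hat f)\le\varepsilon$.*

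One might blame the odds transformation, which magnifies errors near $\hat f=1$. But probabilities, log-odds and clipped odds meet the same barrier up to logarithmic factors.

**Theorem 4.** *Let $\rho:(0,1)\to\mathbb R$ be continuous. For every target $h$ and $\varepsilon\in(0,1]$, there is a predictor with $0<\hat f\le\max f^\star$ and $\varepsilon(\hat f)\le\varepsilon$ such that, for every number and choice of landmarks, the embedding $\phi(x)=(\rho(\hat f(x,l_i)))_i$ satisfies*

$$R(\phi)\ge\operatorname{Var}h-\varepsilon-\frac{(C\log(m/K))^{K-1}}{N^2\varepsilon}.$$

Both proofs let the predictor react to a feature of the bag of words that is irrelevant to the topics.

**Lemma 4.** *Let $N^{-2}\le p_0\le1/10$. There are disjoint events $A_+,A_-$, determined by the bag of words of $x$ and independent of $n(x)$, with a common probability $p\in[p_0,5p_0]$. For $c>0$, let $q=\pm c$ on $A_\pm$ and $q=\bar h:=h-\mathbb Eh$ elsewhere. If every coordinate of $\phi$ is orthogonal to $q$, then*

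$$R(\phi)\ge\operatorname{Var}h-2p(1+c^2).$$

*Proof.* Mark one word of each topic, and let $Z$ count the marked words in $x$. Then $Z$ is Binomial$(m,1/2)$ and is independent of $n(x)$. Let $t$ be the largest integer with $\mathbb P(Z\ge t)\ge p_0$. By Hoeffding's inequality,

$$\mathbb P(Z\ge3m/4)\le e^{-m/8}<e^{-2\Omega}\le p_0,$$

so $t<3m/4$. Hence $\mathbb P(Z=t)\le4\,\mathbb P(Z=t+1)$, and $p:=\mathbb P(Z\ge t)<5p_0\le1/2$. This forces $t>m/2$. We take $A_+=\{Z\ge t\}$ and $A_-=\{Z\le m-t\}$.

By independence, $\mathbb Eq=0$. Thus $q$ is orthogonal to every affine function $F$ of $\phi$, and

$$\mathbb E(h-F)^2\ge2\,\mathbb E\,q(h-F)-\mathbb Eq^2=(1-2p)\operatorname{Var}h-2pc^2. \qquad∎$$

*Proof of Theorem 3.* Let $\tau=\varepsilon^{-1/2}$ and $g_0=\min(g,\tau)\le\sqrt{\tau g}$. By Lemma 2(c),

$$\mathbb E_x\,g_0(x,l)\le\beta:=C^K\sqrt{\tau/N}\qquad\text{for all }l.$$

If $\beta>1/20$, the claimed bound is vacuous after enlarging $C$, and we take $\hat g=g$. Otherwise, apply Lemma 4 with $p_0=2\beta$ and $c=2$. For numbers $t_\pm(l)\in[0,1]$, define

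$$\hat g=g_0+t_\pm(l)\,(g-g_0)\ \text{ for }x\in A_\pm,\qquad\hat g=g_0\ \text{ elsewhere}.$$

Since $g$ and $h$ depend on $x$ only through $n(x)$,

$$\mathbb E_x\,q\hat g=(1-2p)\,\mathbb E_x\,\bar hg_0+2p\,\big(t_+(l)-t_-(l)\big)\,(1-\mathbb E_xg_0).$$

The first term is at most $2\beta$ in absolute value, and $2p(1-\mathbb E_xg_0)\ge2\beta$. So for each $l$, we can choose $t_\pm(l)$ to make the sum vanish. Lemma 4 gives $R(\hat\phi)\ge\operatorname{Var}h-100\beta$.

Finally, wherever $\hat f\ne f^\star$, both lie in $[\tau/(1+\tau),1]$, so they differ by at most $\sqrt\varepsilon$. ∎

*Proof of Theorem 4.* Let $f_0=\max(f^\star,N^{-2})$ and $I=[N^{-2},\max f^\star]$. Shifting $\rho$ does not change $R$, so assume $\rho(N^{-2})=0$. Let $\omega=\max_I|\rho|$. Markov's inequality and Lemma 2(c) with $s=1/\log(m/K)$ give, for all $l$,

$$\mathbb P_x(f^\star>N^{-2})\le N^{2s}\,\mathbb E_xg^s\le\beta:=(C\log(m/K))^{(K-1)/2}/N .$$

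Consequently $|\mathbb E_x\,\bar h\rho(f_0)|\le2\beta\omega$.

If $\varepsilon<20N^{-2}$, the claimed bound is vacuous, and we take $\hat f=f^\star$. Otherwise, apply Lemma 4 with $p_0=\varepsilon/20$ and $c=2\beta/p$. Set $\hat f(x,l)=t_\pm(l)\in I$ for $x\in A_\pm$, and $\hat f=f_0$ elsewhere. Since $\varepsilon_x\le1$ for every $x$, we have $\varepsilon(\hat f)\le N^{-4}+2p\le\varepsilon$. Moreover,

$$\mathbb E_x\,q\rho(\hat f)=(1-2p)\,\mathbb E_x\,\bar h\rho(f_0)+2\beta\big(\rho(t_+(l))-\rho(t_-(l))\big).$$

By continuity, the last difference can take any value in $[-\omega,\omega]$. So we can make the sum vanish for every $l$. Lemma 4 gives

$$R(\phi)\ge\operatorname{Var}h-2p-8\beta^2/p\ge\operatorname{Var}h-\varepsilon-160\beta^2/\varepsilon. \qquad∎$$

### 4.3 Nonlinear decoders with long documents

The information itself survives much larger errors. A *decoder* is any function of $\hat\phi(x)$. Like the weights in the definition of $R$, it may depend on the landmarks and the target. The next theorem is proved in the appendix.

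**Theorem 5.** *(a) Let $\Pi(w)=\theta^\top w$ with $\|\theta\|_\infty\le1$. For any $\hat f$ and $M$ independent landmarks from $\mu$, there is a decoder with expected squared error at most*

$$\frac{CK\log(m/K)}{m}+C^K\big(N\varepsilon(\hat f)+N/M\big).$$

*(b) Let $\Pi(w)=w_1-w_2$. There is a predictor with $\varepsilon(\hat f)\le(C\log(m/K))^{(K-1)/2}/N$ for which every decoder, with any landmarks, has squared error at least $\operatorname{Var}h$.*

To compare these results, fix $K$ and let $m\to\infty$. Take $M/N\to\infty$, clip predictions as in (5), and suppose that all we know about the predictor is $\varepsilon(\hat f)\le N^{-a}$. For the target $w_1-w_2$, there are three regimes.

- If $a>2$, linear models have vanishing risk, by (5).
- If $1<a<2$, a nonlinear decoder has vanishing risk, but linear models may explain a vanishing fraction of the variance.
- If $a<1$, every decoder may fail.

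## 5 Discussion

The landmark embedding of a long document can contain its topic posterior while concealing it from linear models. In our models, requiring linearity raises the number of landmarks from at most $K$ to about $N$, and it squares the required contrastive accuracy. Both nonlinear decoders divide by a sum over landmarks, which suggests normalizing the embedding before fitting a linear model. Training with a short second part, as in Luo et al. (2023), is another way around Theorem 1.

Our lower bounds concern squared error, the risk studied by TKH, and do not address classification error. Theorems 3 and 4 limit what a small contrastive error can certify. They do not say that a particular training method returns the predictors we construct. Theorem 1 concerns the Bayes predictor itself, but it does not extend to every topic matrix: a word with the same positive probability under all topics can pad short landmarks to full length. It would be interesting to characterize the topic matrices for which few full-length landmarks suffice.

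## A Proofs

### A.1 Proof of Lemma 1

For a multi-index $a$ with $|a|=j\le m$, let $P_a(n)=\prod_kn_k(n_k-1)\cdots(n_k-a_k+1)$. We have

$$\mathbb E[P_a(n)\mid w]=m(m-1)\cdots(m-j+1)\,w^a,\qquad\mathbb E[w^a\mid x]=\frac{\prod_k(n_k+\alpha)_{a_k}}{(m+K\alpha)_j}.$$

So $TP-\lambda_jP$ has degree less than $j$ whenever $P$ has degree at most $j$. If $P\in H_j$, self-adjointness shows that $TP-\lambda_jP$ is also orthogonal to all polynomials of degree less than $j$. Hence it is zero. When $|a|=m$, the function $P_a$ is a nonzero multiple of the indicator of $\{n=a\}$, so $H_0,\dots,H_m$ span all functions of $n$. ∎

### A.2 Proof of Lemma 2

Write $X\approx Y$ if $C^{-K}\le X/Y\le C^K$, and let $0^0=1$. By Stirling's formula, $\Gamma(j+\frac12)$ is within a constant factor of $(j/e)^j$ for integers $j\ge0$. Also, $(K/2)_t\approx(t/e)^t(t/K)^{(K-1)/2}$ for $t\ge K$. For $\alpha=1/2$ and $|n|=t\in\{m,2m\}$, (1) gives

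$$\mathbb E\,w^n\approx\frac1N\prod_k(n_k/t)^{n_k}. \tag{6}$$

This is a form of the estimate of Krichevsky and Trofimov (1981).

**(a)** Multiplying (6) by the multinomial coefficient gives

$$\mathbb P(n(x)=n)\approx\frac{\sqrt m}{N}\prod_k(n_k+1)^{-1/2}.$$

Some coordinate $k_0$ has $n_{k_0}\ge m/K$, and it is determined by the other coordinates. Summing over $k_0$, and then freely over the others, we obtain

$$\mathbb E_x\prod_k\chi(r_k-v_k)\le\frac{C^KK^{3/2}}{N}\Big(\sup_{y\in\mathbb R}\sum_{i\ge0}\frac{\chi(\sqrt i-y)}{\sqrt{i+1}}\Big)^{K-1}.$$

For $b\ge0$, at most $2b+2$ integers $i$ have $\sqrt i\in[b,b+1]$, and each has $(i+1)^{-1/2}\le(b^2+1)^{-1/2}$. So every unit interval carries total weight at most $3$, and the inner sum is at most $3\Lambda$.

**(b)** Let $p=n/m$, $p'=n'/m$ and $\bar p=(p+p')/2$. By (1) and (6),

$$g(x,l)\approx N\exp\big(-m\,\mathrm{KL}(p\|\bar p)-m\,\mathrm{KL}(p'\|\bar p)\big).$$

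Since $\mathrm{KL}(p\|\bar p)\ge\|\sqrt p-\sqrt{\bar p}\|_2^2$, and likewise for $p'$, the two divergences sum to at least $\frac12\|\sqrt p-\sqrt{p'}\|_2^2$.

**(c)** Raise (b) to the power $s$. Then apply (a) with $\chi(t)=e^{-st^2/2}$, for which $\Lambda\le C/\sqrt s$.

**(d)** Let $\pi_\alpha$ be the Dirichlet$(\alpha)$ density. Stirling's formula gives $\pi_\alpha/\pi_{1/2}\approx\prod_k(Kw_k)^{\alpha-1/2}$. If $\alpha\ge1/2$, the product is at most one by the AM–GM inequality, and the claim follows.

If $\alpha<1/2$, set $\alpha'=\alpha/(2-2\alpha)>0$. Then $(\pi_\alpha/\pi_{1/2})^{1/(1-\alpha)}\approx\pi_{\alpha'}/\pi_{1/2}$, and the right side has mean one under $\pi_{1/2}$. Hölder's inequality for the joint law of $(w,n)$ gives

$$\mathbb E_\alpha S\le C^K\big(\mathbb E_{1/2}S^{1/\alpha}\big)^\alpha\le C^K(\mathbb E_{1/2}S)^\alpha. \qquad∎$$

### A.3 Proof of Theorem 2

We have $\hat g-g=(1+\hat g)(1+g)(\hat f-f^\star)$, and both $1+g$ and $1+\hat g$ are at most $B$. Therefore

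$$|\hat g-g|\le B(1+g)|\hat f-f^\star|,\qquad(\hat g-g)^2\le B^3(1+g)(\hat f-f^\star)^2. \tag{7}$$

**(a)** Let $Z_i=\frac12\mathbb E_x\big[(1+g)(\hat f-f^\star)^2\big]$, evaluated at $l=l_i$. These variables are independent, lie in $[0,1]$, and have mean $\varepsilon(\hat f)$. Since $e^z\le1+2z$ on $[0,1]$, Markov's inequality applied to $\exp(\sum_iZ_i)$ shows that, with probability at least $1-\delta$,

$$\sum_iZ_i\le2M\varepsilon(\hat f)+\log(1/\delta).$$

Following TKH, take $v=L^\dagger\theta^\star$. Then $v^\top\phi^\star=h$ and $\|v\|_2^2\le\|\theta^\star\|_2^2/(\sigma^2M)$. By Cauchy–Schwarz and (7),

$$R(\hat\phi)\le\|v\|_2^2\;\mathbb E_x\|\hat\phi-\phi^\star\|_2^2\le\frac{2B^3\|\theta^\star\|_2^2}{\sigma^2M}\sum_iZ_i.$$

**(b)** Use the predictor $\frac1M\sum_i\hat g(x,l_i)u(l_i)$. Since $\mathbb E_l(1+g)=2$, (7) and Cauchy–Schwarz bound its squared bias at $x$ by $4B^2\varepsilon_x$. Its variance, averaged over $x$, is at most

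$$\frac{\mathbb E\hat g^2}{M}\le\frac{2\,\mathbb Eg^2+2\,\mathbb E(\hat g-g)^2}{M}\le\frac{2B+4B^3\varepsilon(\hat f)}{M}.$$

Adding the two bounds and using $M\ge B$ gives the claim. ∎

### A.4 Proof of Theorem 5

**(a)** Let $\mathcal A_x=\{l:\hat g(x,l)\ge1\}$. The decoder is a local average of Nadaraya–Watson type. It outputs the mean of $h(l_i)$ over the landmarks in $\mathcal A_x$, or zero if there are none. Its squared error never exceeds $4$, so we may assume that $m/K$ exceeds any fixed constant. Lemma 2(c) and the symmetry of $g$ then give

$$\mathbb E_l\,g\,\mathbf 1\{g<3\}\le\sqrt3\;\mathbb E_l\sqrt g\le1/4 .$$

Call $l$ a *mistake* for $x$ if $g(x,l)\ge3$ and $l\notin\mathcal A_x$, or if $g(x,l)<1/3$ and $l\in\mathcal A_x$. Every mistake has $|\hat f-f^\star|\ge1/4$. So the mistakes have mass at most $32\varepsilon_x$ under the measure $(1+g(x,\cdot))\mu$.

Documents with $\varepsilon_x>1/128$ contribute at most $512\,\varepsilon(\hat f)$ to the error. For any other $x$, we have $\mathbb E_l\,g\,\mathbf 1_{\mathcal A_x}\ge1/2$. Hence $\mu(\mathcal A_x)\ge1/(2g_{\max})$, where $g_{\max}=\max g\le C^KN$. The probability that no landmark falls in $\mathcal A_x$ is at most $e^{-M/(2g_{\max})}\le2g_{\max}/M$.

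Conditioned on which landmarks fall in $\mathcal A_x$, each of them has law $\mu(\cdot\mid\mathcal A_x)$. If there is at least one, Jensen's inequality bounds the expected squared error by $\mathbb E[(h(l)-h(x))^2\mid l\in\mathcal A_x]$. Mistakes contribute at most $4\cdot32\varepsilon_x\cdot2g_{\max}$ to this expectation. Every other $l\in\mathcal A_x$ has $g(x,l)\ge1/3$, so Lemma 2(b) gives

$$(h(l)-h(x))^2\le\frac{\|n-n'\|_1^2}{m^2}\le\frac{4\|r(x)-r(l)\|_2^2}{m}\le\frac{CK\log(m/K)}{m}.$$

Averaging over $x$ proves (a).

**(b)** Let $\tilde x$ be obtained from $x$ by exchanging the words of topics 1 and 2, and set

$$\hat f(x,l)=\max\{f^\star(x,l),\,f^\star(\tilde x,l)\}.$$

The exchange preserves $\mu$ and $\hat\phi$, and it negates $h$. Thus $\mathbb E[h\mid\hat\phi]=0$, and no decoder improves on a constant.

The difference $\hat f-f^\star$ at $(x,l)$ is nonnegative, and it is at most both $1/(1+g(x,l))$ and $f^\star(\tilde x,l)$. Hence, for any $s\in(0,1]$,

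$$\varepsilon(\hat f)\le\tfrac12\,\mathbb Ef^\star\le\tfrac12\,\mathbb Eg^s.$$

Lemma 2(c) with $s=1/\log(m/K)$ completes the proof. ∎
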